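# Partition Inequalities and the Savings Gap of the Node-Weighted Dominating Steiner Problem on 2-Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Node-Weighted Dominating Steiner Problem asks for a cheapest connected node set that dominates given terminals. Bley, Ljubić and Maurer introduced lifted partition inequalities for a formulation in node variables and analyzed them on cycles. We study their strength on arbitrary 2-connected graphs, measuring a solution by the weight it saves compared with selecting all nodes.

Let $\varphi(G)$ be the largest fractional chromatic number of a hypergraph formed by the neighborhoods of the components left by a separator. For every terminal set and all real weights, the relaxation overestimates the optimal saving by a factor $O(\varphi(G))$. If all nodes are terminals, the worst factor is $\Theta(\varphi(G))$ on each 2-connected graph. The upper bound needs only ring-shaped separators, and it also holds for a linear program with $O(n)$ variables and constraints. It is constant for planar graphs, disk graphs, claw-free graphs and graphs excluding a fixed topological minor, and it is $O(\sqrt n)$ in general.

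For the maximum leaf spanning tree problem with nonnegative node weights, we obtain a randomized $O(\sqrt n)$-approximation. If all weights are at least one, we also obtain a randomized $O(\mathrm{opt}^{1/3})$-approximation. Both exponents match Jansen's hardness bounds.

## 1 Introduction

An instance of the Node-Weighted Dominating Steiner Problem (NWDSTP) consists of a graph $G=(V,E)$ with $n$ nodes, terminals $T\subseteq V$ and weights $c\in\mathbb R^V$. A nonempty set $I\subseteq V$ is feasible if $G[I]$ is connected and every terminal belongs to $I$ or has a neighbor in $I$. The task is to minimize $c(I)$. We write $P$ for the convex hull of the incidence vectors of feasible sets.

Bley, Ljubić and Maurer [1] proposed this problem as a model for placing core equipment in telecommunication networks. They gave a formulation with one variable per node and strengthened it by lifted Steiner partition inequalities. They showed that these inequalities describe the dominant of $P$ on a cycle without adjacent terminals. This leaves open how much of $P$ the inequalities capture on other graphs.

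Since weights may have either sign, the ratio of the integer optimum to the relaxed optimum is not a suitable measure. We use the *saving* $c(V)-c(I)$, the weight of the nodes that can be switched off, in the spirit of differential approximation [5]. The *savings gap* of a relaxation is the worst ratio, over all real weights, of its optimal saving to the true one. Geometrically, it is the factor by which the relaxation must be shrunk towards the all-ones vector to fit into $P$. It is different from the integrality gap of the minimization problem, which we do not bound here.

For $T=V$ and $c\ge0$, maximizing the saving is the Weighted Maximum Leaf Spanning Tree Problem, whose polyhedral study goes back to Fujie [8]. With unit weights there is a 2-approximation by Solis-Oba [18], improved in the recent preprint [11]. The weighted problem is much harder. Jansen [13] proved that, unless $\mathrm P=\mathrm{NP}$, it has no $O(n^{1/2-\varepsilon})$-approximation and no $O(\mathrm{opt}^{1/3-\varepsilon})$-approximation, even for weights at least one. We know of no earlier algorithm attaining these exponents. For non-spanning trees whose leaves are weighted by their degrees, Hajiaghayi et al. [10] showed that long paths of degree-two nodes are the only obstruction, up to a logarithmic factor.

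Exact descriptions in node variables are known for special graph classes; see Wang, Buchanan and Butenko [20] for connected subgraphs. For minimization with nonnegative weights on minor-free graphs, constant integrality gaps were proved by Demaine, Hajiaghayi and Klein [4] for node-weighted Steiner trees, and by Ene, Korula and Vakilian [7] for connected dominating sets. Those results use separator inequalities, whose savings gap is already $\Omega(n)$ on a cycle.

Our results involve one graph parameter. For a separator $S$, the neighborhoods of the components of $G-S$ form a hypergraph on $S$. Let $\varphi(G)$ be the largest fractional chromatic number of such a hypergraph. We prove the following for every 2-connected graph $G$.

1. For every $T$, the formulation of [1] with lifted partition inequalities has savings gap $O(\varphi(G))$. It suffices to use the inequalities of *rings*, which are separators that cut $G$ into a cycle of components (Theorem 5.5).
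2. For $T=V$, the savings gap is at least $\varphi(G)/18$, even with all partition inequalities (Theorem 5.8).
3. For $T=V$, the ring inequalities together with the integer hulls of one set covering problem per separator have savings gap bounded by an absolute constant (Theorem 5.5).

Thus, for connected dominating sets and up to an absolute constant, connectivity restricts the saving only through rings and through covering conditions at single separators. The proof is constructive and yields the approximation algorithms stated in the abstract (Theorem 5.11). Our constants are large, and we have not optimized them.

Section 2 presents the formulations, and Section 3 collects basic tools. Section 4 finds large removable subsets of node sets that behave like 3-connected graphs. Section 5 combines these subsets by means of the partition inequalities and proves the main theorems. Section 6 lists open questions.

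## 2 Integer programming formulations

Unless stated otherwise, $G$ is simple and 2-connected, and $T\subseteq V$ is arbitrary. For $K\subseteq V$, let $N(K)$ be the set of nodes outside $K$ with a neighbor in $K$. We denote the number of components of a graph $H$ by $\kappa(H)$, and call $S$ a *separator* if $\kappa(G-S)\ge2$. We write $x^+=\max\{x,0\}$ and $y(S)=\sum_{v\in S}y_v$. By 2-connectivity, if $|S|\ge2$, then every component of $G-S$ has at least two neighbors in $S$.

The variable $y_v$ indicates that $v$ is selected. Put $\hat y_v=1$ for $v\in T$ and $\hat y_v=y_v$ otherwise. The model inequalities of [1] are

$$y(S)\ge \hat y_k+\hat y_\ell-1\qquad\text{for all $S$ and all $k,\ell$ in different components of } G-S,\tag{1}$$

$$y_t+y(N(\{t\}))\ge1\qquad\text{for all }t\in T.\tag{2}$$

For $v\in S\subseteq V$, let $a_S(v)$ be the number of components of $G-S$ adjacent to $v$, and let $C_v$ be the component of $G[S]$ containing $v$. Choose a node $v_K$ in each component $K$ of $G-S$. The *lifted Steiner partition inequality* is

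$$\sum_{v\in S}\Big(a_S(v)-\frac1{|C_v|}\Big)y_v\ \ge\ \sum_K\hat y_{v_K}-1.\tag{3}$$

In [1], $v_K$ is in effect a terminal whenever $K$ contains one. Other choices give weaker inequalities.

We recall why (3) is valid. Given a feasible $I$, contract the components of $G-S$. The nodes of $I\cap S$ and the components meeting $I\cup T$ then induce a connected graph. A spanning tree of it has at least $y(S)+\sum_K\hat y_{v_K}-1$ edges. At most $\sum_{v\in S} a_S(v)y_v$ of them leave $S$, and at most $\sum_{v\in S}(1-1/|C_v|)y_v$ lie inside $S$. This gives (3).

Let $Q$ be the set of all $y\in[0,1]^V$ satisfying (1)–(3). We mostly work with the complementary variables $z=\mathbf 1-y$ and $\hat z=\mathbf 1-\hat y$.

**Definition 2.1.** *A* ring *is a stable set $S$ with $|S|\ge2$ such that $\kappa(G-S)=|S|$ and $a_S(v)=2$ for all $v\in S$.*

For a ring, (3) reads

$$z(S)\le 1+\sum_K\hat z_{v_K}.\tag{4}$$

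Let $Q_{\rm ring}$ be the set of $y\in[0,1]^V$ satisfying (4) for all rings. Then $P\subseteq Q\subseteq Q_{\rm ring}$.

A set $D$ is *removable* if $V\setminus D$ is feasible. Let $\operatorname{sav}(c)$ be the maximum of $c(D)$ over removable sets. We call $D$ a *leaf set* if $V\setminus D$ is connected and dominates all of $V$. Leaf sets are exactly the subsets of the leaves of spanning trees, and they are removable for every $T$.

**Definition 2.2.** *The* savings gap *$\operatorname{gap}(Q')$ of a polytope $Q'\supseteq P$ is the least $\rho\ge1$ such that $\mathbf 1-Q'\subseteq\rho\,(\mathbf 1-P)$.*

By the separation theorem, this inclusion holds if and only if $c^Tz\le\rho\operatorname{sav}(c)$ for all $c\in\mathbb R^V$ and $z\in\mathbf 1-Q'$.

**Definition 2.3.** *For a separator $S$, let $\mathcal H(S)$ be the hypergraph on $S$ whose edges are the sets $N(K)$, where $K$ is a component of $G-S$. For other sets $S$, let $\mathcal H(S)$ have no edges. A subset of $S$ is* $S$-free *if it contains no edge of $\mathcal H(S)$.*

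*Let $\varphi(S)$ be the least $q\ge1$ such that every $w\in\mathbb R^S_{\ge0}$ admits an $S$-free set of weight at least $w(S)/q$. Put $\varphi(G)=\max_{S\subseteq V}\varphi(S)$.*

The number $\varphi(S)$ is the fractional chromatic number of $\mathcal H(S)$. By linear programming duality, $\varphi(S)\le q$ if and only if some random $S$-free set contains each node of $S$ with probability exactly $1/q$.

An $S$-free set is the complement in $S$ of a solution to a set covering problem: every component of $G-S$ must have a selected neighbor. Let $Q_{\rm cov}$ be the set of $y\in Q_{\rm ring}$ such that, for every separator $S$, the restriction of $z$ to $S$ is a convex combination of incidence vectors of $S$-free sets.

**Example 2.4.** *Let $G$ be a cycle, $T=V$ and $c=\mathbf 1$. The point $y=\frac12\mathbf 1$ satisfies (1) and (2) and saves $n/2$, whereas $\operatorname{sav}(c)=2$. Without partition inequalities the savings gap is therefore at least $n/4$.*

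**Example 2.5.** *Subdivide every edge of $K_h$, $h\ge3$, at least once. If $S$ is the set of original nodes, then $\mathcal H(S)=K_h$. Hence $\varphi(G)\ge h$, and $h$ can be of order $\sqrt n$.*

## 3 Basic properties

**Lemma 3.1.** *Single nodes and subsets of leaf sets are leaf sets. If $D$ is a leaf set, then $D\cap S$ is $S$-free for every $S$. In particular, $P\subseteq Q_{\rm cov}$ if $T=V$.*

*Proof.* The first statement follows from 2-connectivity and the description by spanning trees. Suppose that $N(K)\subseteq D$, where $K$ is one of several components of $G-S$. The connected set $V\setminus D$ lies inside $K$ or avoids $K\cup N(K)$. In the first case it does not dominate the other components, and in the second it does not dominate $K$. □

The next lemma shows that deleting a small random fraction of a 3-connected graph creates far fewer components than it deletes nodes. For node sampling in graphs of high connectivity, see [3].

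**Lemma 3.2.** *Let $H$ be a graph on $m$ nodes without a separator of size at most two. Let $R$ contain each node independently with probability $p\in(0,1]$. Then*

$$\mathbb E\,(\kappa(H-R)-1)^+\le 6m\,p^{3/2}.$$

*Proof.* This is trivial for complete graphs, so let $H$ be 3-connected. It has a 3-connected spanning subgraph with at most $3m$ edges [15]. Deleting edges cannot decrease $\kappa(H-R)$, so we assume that $H$ is this subgraph.

Fix $R$. For $v\in R$, let $a_v$ be the number of components of $H-R$ adjacent to $v$, and let $d_v$ be the number of its neighbors in $R$. Let $s_v$ count the components that contain some but not all neighbors of $v$. We claim that

$$a_v-1\ge (s_v-d_v)/2 .$$

If $a_v\ge2$, or if $a_v=1$ and $d_v\ge1$, this follows from $s_v\le a_v$. If $a_v=1$ and $d_v=0$, then $s_v=0$. If $a_v=0$, then $s_v=0$ and $d_v\ge3$.

If $H-R$ has several components, each of them is separated from the others by the nodes $v$ that count it in $s_v$. Hence $\sum_v s_v\ge3(\kappa(H-R)-1)$, which is trivial in the remaining cases. Summing the claim gives

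$$\sum_{v\in R}(a_v-1)\ge\tfrac32(\kappa(H-R)-1)-|E(H[R])|.$$

Let $g(p)=\mathbb E\,\kappa(H-R)-1$. Restoring $v\in R$ lowers the number of components by $a_v-1$. Differentiating with respect to each node's probability (the Margulis–Russo formula) therefore yields

$$p\,g'(p)=\mathbb E\sum_{v\in R}(a_v-1)\ge\tfrac32g(p)-3mp^2 .$$

Thus $(p^{-3/2}g)'\ge-3mp^{-1/2}$. Integrating from $p$ to $1$ and using $g(1)=-1$, we obtain $g(p)\le(6m-1)p^{3/2}$. The expectation in the lemma equals $g(p)+p^m$, and $m\ge4$. □

Components of a dominating set can be merged by adding at most two nodes at a time, a device familiar from [9]. We need a version that controls several nested sets at once.

**Lemma 3.3.** *Let $B_1\subseteq\dots\subseteq B_m\subseteq V$ and $\Delta_1,\dots,\Delta_m\ge0$, and put $w'_v=\sum_{i:\,v\in B_i}\Delta_i$. Any set $I_0$ dominating $V$ can be made connected in polynomial time by adding nodes of total $w'$-weight at most*

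$$2\sum_i\Delta_i\big(\kappa(G-(B_i\setminus I_0))-1\big).$$

*Proof.* Start with $I=I_0$. A *connector* is a node, or a pair of adjacent nodes, outside $I$ whose addition merges at least two components of $G[I]$.

Let $G'$ be an induced subgraph containing $I$. Label each node by a component of $G[I]$ that contains it or is adjacent to it. If a component of $G'$ contains two components of $G[I]$, one of its edges has differently labeled ends. The ends of this edge outside $I$ form a connector in $G'$.

While $G[I]$ is disconnected, add a connector whose largest $w'$-value is minimum. Fix $i$ with $\Delta_i>0$, so that nodes in $B_i$ are strictly heavier than all others. Consider a step whose connector meets $B_i$. At that time no connector avoids $B_i$. Hence distinct components of $G[I]$ lie in distinct components of $G-(B_i\setminus I)$. The step merges two of the latter and creates no new one, because $I$ is dominating.

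The other steps do not change $G-(B_i\setminus I)$. So at most $\kappa(G-(B_i\setminus I_0))-1$ steps add nodes of $B_i$, and each adds at most two. Multiply by $\Delta_i$ and sum. □

Finally, we bound $\varphi$ by a standard coloring procedure for geometric hypergraphs [14, 17]. Let $S$ be a separator. For $S'\subseteq S$, the *pair graph* on $S'$ has as edges the two-element sets of the form $N(K)\cap S'$, where $K$ is a component of $G-S$. Different edges come from different components. So $G$ contains a subdivision of the pair graph in which every edge is subdivided.

Starting from $S'=S$, repeatedly remove a node of minimum degree in the pair graph on the current set $S'$. Let $d(S)$ be the largest degree of a node at its removal. Put $d(S)=0$ if $S$ is not a separator.

**Lemma 3.4.** *Every set $S$ can be partitioned into $d(S)+1$ $S$-free sets in polynomial time, so $\varphi(S)\le d(S)+1$. Moreover:*

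- *(i) $d(S)\le\sqrt{2n}$;*
- *(ii) $d(S)\le5$ if $G$ is planar or an intersection graph of closed disks;*
- *(iii) $d(S)\le t-1$ if $G$ has no induced $K_{1,t}$;*
- *(iv) $d(S)=O(h^2)$ if $G$ contains no subdivision of $K_h$.*

*Proof.* Color the nodes in reverse order of removal. Each node avoids the colors of the neighbors it had when it was removed. The last two nodes removed from any $N(K)$ then get different colors, so all color classes are $S$-free.

Some pair graph has minimum degree $d=d(S)$. It has at least $d(d+1)/2$ and at most $n$ edges, which gives (i). Under the assumption of (iii), a node is adjacent to at most $t-1$ components. Statement (iv) holds because graphs without a subdivision of $K_h$ have average degree $O(h^2)$ [2].

For (ii) we show that pair graphs are planar. This is clear if $G$ is planar. For disks, represent each edge $N(K)\cap S'$ by an arc that lies in the union of the disks of $K$ and meets the disks of both ends. These arcs are disjoint and meet no other disk of $S'$. Thicken them slightly to Jordan regions with the same properties.

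Keszegh [14, Theorem 16] proved the following for any two finite families of pseudo-disks: joining two members of the first family whenever a member of the second meets exactly these two gives a planar graph. Disks form a family of pseudo-disks, and so do disjoint Jordan regions. □

## 4 Investigation of solid sets

We call $U\subseteq V$ *solid* if no set of at most two nodes of $U$ separates two other nodes of $U$ in $G$. In this section we construct heavy leaf sets inside a solid set.

Fix a solid set $U=\{u_1,\dots,u_m\}$ and weights $w_{u_1}\ge\dots\ge w_{u_m}\ge0$. Put $X_i=\{u_1,\dots,u_i\}$, $\Delta_i=w_{u_i}-w_{u_{i+1}}$ for $i<m$, and $\Delta_m=w_{u_m}$. Then $w(A)=\sum_i\Delta_i|A\cap X_i|$ for all $A\subseteq U$.

Each of the nested sets $X_i$ imposes its own covering conditions. Our first lemma reduces all of them to covering conditions on disjoint sets. It uses breadth-first layers of an elimination graph, a standard tool for chordal graphs.

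**Lemma 4.1.** *One can compute a partition $L_0,\dots,L_r$ of $U$ with the following property. Let $A$ be a union of $L_j$-free sets $A_j$, one for each even $j$ or one for each odd $j$. If $|A\cap X_i|\ge2$, then every component of $G-(A\cap X_i)$ meets $X_i$.*

*Proof.* Define a graph $F$ on $U$. Two nodes are adjacent if they are adjacent in $G$, or if both belong to $N(K)$ for a component $K$ of some $G-X_i$. The case $i=m$ shows that $F$ is connected. Let $L_j$ consist of the nodes at distance $j$ from $u_1$ in $F$.

Let $K$ be a component of $G-X_i$ and $x\in K\cap U$. We claim that every $F$-neighbor $x'$ of $x$ lies in $K\cup N(K)$. This is clear if $xx'\in E$. Otherwise $x,x'\in N(K')$ for a component $K'$ of some $G-X_{i'}$. Since $x\in X_{i'}\setminus X_i$, we have $i'>i$. Thus $K'$ avoids $X_i$ and is adjacent to $x$. Hence $K'\subseteq K$, and the claim follows.

Now suppose that $|A\cap X_i|\ge2$ and that a component $K$ of $G-(A\cap X_i)$ misses $X_i$. Then $K$ is a component of $G-X_i$ with $N(K)\subseteq A$. The set $N(K)$ is a clique of $F$, so it lies in two consecutive layers. By the parity condition, $N(K)\subseteq A_j$ for a single $j$. As $|N(K)|\ge2$, we have $j\ge1$.

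By the claim, every $F$-path from $u_1$ to $K\cap U$ passes through $N(K)$. So the nodes of $K\cap U$ lie in layers beyond $L_j$. Therefore $K$ is a component of $G-L_j$, and $u_1$ lies in another one. Hence $N(K)$ is an edge of $\mathcal H(L_j)$ contained in $A_j$, a contradiction. □

A *chain* $B$ is a sequence $B_1\subseteq\dots\subseteq B_m$ with $B_i\subseteq X_i$. Its *mass* and its *fragmentation* are

$$\mu(B)=\sum_i\Delta_i|B_i|,\qquad \pi(B)=\sum_{i:\,|B_i|\ge2}\Delta_i\,\kappa(G-B_i).$$

The set $A$ may still cut $G$ into too many components. In that case we exchange it for a system of representatives of these components.

**Lemma 4.2.** *For $A$ as in Lemma 4.1, one can compute a chain $B$ with $\mu(B)\ge w(A)$ and $\pi(B)\le\mu(B)$.*

*Proof.* Let $Z_i=A\cap X_i$, so that $\mu(Z)=w(A)$. From each component of $G-Z_i$ that meets $X_i$, take the node of $U$ with smallest index. These nodes form a set $Y_i\subseteq X_i$.

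A node of $Y_i$ is not in $A$, and its component can only shrink as $i$ grows. Hence $Y$ is a chain. Lemma 4.1 gives $\pi(Z)\le\mu(Y)$.

If $|Y_i|\ge2$, each component of $G-Y_i$ has two neighbors in $Y_i$. They are separated by $Z_i$, so the component contains a node of $Z_i$. Hence $\pi(Y)\le\mu(Z)$. Let $B$ be whichever of $Z$ and $Y$ has larger mass. □

**Lemma 4.3.** *Given a chain $B$ with $\pi(B)\le\mu(B)$, one can sample in polynomial time a leaf set $D\subseteq U$ with $\mathbb E\,w(D)\ge\mu(B)/1000$.*

*Proof.* Let $R$ contain each node of $B_m$ independently with probability $p=1/324$, and put $R_i=R\cap B_i$. Let $R^0$ consist of the nodes of $R$ all of whose neighbors are in $R$. A node belongs to $R^0$ with probability at most $p^3$.

The set $I_0=(V\setminus R)\cup R^0$ dominates $V$. Make it connected by Lemma 3.3, and let $D$ be the complement of the result. The weights $w'$ of that lemma satisfy $w'\le w$ on $U$. Moreover,

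$$\kappa(G-(B_i\setminus I_0))\le\kappa(G-R_i)+|R^0\cap B_i|.$$

Consequently,

$$w(D)\ge\sum_i\Delta_i\Big(|R_i|-3|R^0\cap B_i|-2\big(\kappa(G-R_i)-1\big)^+\Big).\tag{5}$$

If $|B_i|\le1$, then $G-R_i$ is connected. Otherwise, define a graph $H$ on $B_i$ by joining the ends of every path of $G$ that has both ends and no other node in $B_i$. For each $S\subseteq B_i$, the components of $H-S$ correspond to the components of $G-S$ that meet $B_i$. Since $U$ is solid, Lemma 3.2 applies to $H$.

Every component of $G-R_i$ that misses $B_i$ is a component of $G-B_i$ whose neighbors, at least two in number, all lie in $R$. Therefore

$$\mathbb E\,(\kappa(G-R_i)-1)^+\le6p^{3/2}|B_i|+p^2\kappa(G-B_i).$$

Taking expectations in (5) gives

$$\mathbb E\,w(D)\ge(p-3p^3-12p^{3/2}-2p^2)\,\mu(B)\ge\mu(B)/1000.\qquad\square$$

**Theorem 4.4.** *Let $U$ be solid and $w\in\mathbb R^U_{\ge0}$. One can compute in polynomial time a partition $L_0,\dots,L_r$ of $U$ with the following property. From any $L_j$-free sets $A_j$, $j=0,\dots,r$, one can sample in polynomial time a leaf set $D\subseteq U$ with*

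$$\mathbb E\,w(D)\ge\frac1{2000}\sum_jw(A_j).$$

*Proof.* Let $A$ be the heavier of the unions over even and over odd $j$. Apply Lemmas 4.1–4.3. □

**Corollary 4.5.** *Every 3-connected graph $G$ has a random spanning tree in which each node is a leaf with probability at least $1/(2000\,\varphi(G))$. No random spanning tree achieves more than $1/\varphi(G)$ for all nodes.*

*Proof.* For the first statement, use Theorem 4.4 with $U=V$ and linear programming duality. The second follows from Lemma 3.1. □

## 5 Partition inequalities

We now pass from solid sets to the whole graph. We use the decomposition into 3-connected components in its rooted form, the SPQR tree [6], which can be computed in polynomial time.

Fix an edge $ab$. The decomposition is a rooted tree of connected subgraphs, which we call *networks*. Each network $M$ has two *poles* $s,t$. Its other nodes are *inner* nodes, and they are incident only with edges of $M$. The root is $G$ without the edge $ab$, with poles $a,b$. The leaves are single edges.

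Every network $M$ that is not a leaf has a *skeleton* $\Sigma$, a multigraph containing $s$ and $t$. The network is obtained by replacing each edge of $\Sigma$ by a child network whose poles are the ends of that edge. Children share only poles. With an additional edge $st$, the skeleton is one of the following:

- a cycle of length at least three (type S);
- a bundle of at least three parallel edges (type P);
- a simple 3-connected graph (type R).

No S-network is a child of an S-network. The nodes of $\Sigma$ other than $s,t$ are the *own nodes* of $M$. Each node except $a,b$ is an own node of exactly one network.

### 5.1 An approximate description of P on a 2-connected graph

Let $M$ be an S-network. Its skeleton is a path $u_0,\dots,u_k$, and we denote the child between $u_{i-1}$ and $u_i$ by $M_i$. For $2\le i\le k-1$, let

$$m_i=\min\{\hat z_v: v\in V(M_i)\}.$$

The following lemma is the only place where the upper bound uses the ring inequalities.

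**Lemma 5.1.** *If $y\in Q_{\rm ring}$, then every S-network satisfies*

$$z_{u_1}+\sum_{i=2}^{k-1}(z_{u_i}-m_i)\le7.\tag{6}$$

*Proof.* Let $M_0$ be $G$ without the edges and inner nodes of $M$. The graphs $M_0,\dots,M_k$ are arranged in a cycle. By 2-connectivity, each is connected and stays connected when one of its poles is deleted.

Let $J\subseteq\{2,\dots,k-1\}$ contain at least two indices and no two consecutive ones. Then $S=\{u_i:i\in J\}$ is a ring. For $i\in J$, the component of $G-S$ preceding $u_i$ contains $V(M_i)\setminus\{u_i\}$.

If the term with index $i$ in the sum is positive, then $m_i$ is attained in $V(M_i)\setminus\{u_i\}$ or $u_i$ is a terminal. Split the indices of the first kind by parity. For each of the two classes, (4) bounds the sum of its terms by $1$.

List the indices of the second kind in increasing order, and assign them alternately to two classes. Between successive members of one class lies a terminal. So the class has no consecutive indices, and all but at most one component of its ring contain a terminal. Now (4) bounds the sum of its terms by $2$.

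These bounds are trivial for classes with at most one index. Adding $z_{u_1}\le1$ gives (6). □

Let $Q_{\rm thin}\supseteq Q_{\rm ring}$ be the set of $y\in[0,1]^V$ satisfying (6) for all S-networks. It has an extended formulation with $O(n)$ variables and constraints, as follows.

Introduce a variable $m_M\ge0$ for every network $M$ that is not a single edge, and for every child of an S-network. Bound it from above by $\hat z_v$ for each pole and own node $v$, and by the variables of its children where these exist. Then impose (6) with $m_{M_i}$ in place of $m_i$. The size is $O(n)$ because every S- or R-network has an own node, and every P-network has a child of type S or R.

A *segment* of the S-network $M$ is a set

$$\{u_i\}\cup V(M_{i+1})\cup\dots\cup V(M_j),\qquad 1\le i\le j\le k-1,$$

that is a single node or contains no terminal.

**Lemma 5.2.** *For $y\in Q_{\rm thin}$, one can compute a number $\lambda_A\ge0$ for each segment $A$ such that*

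- *(i) the numbers of the segments of any one S-network sum to at most $7$;*
- *(ii) $\sum_{A\ni v}\lambda_A\le z_v$ for all $v$, with equality for own nodes of S-networks.*

*Proof.* We proceed from the root downwards and maintain the following invariant. The segments of the proper ancestors of $M$ contribute the same total $\beta$ to every inner node $v$ of $M$, and $\beta\le\hat z_v$. At the root $\beta=0$. Networks of type P or R pass $\beta$ on to their children.

Let $M$ be of type S. For $\theta\in(\beta,1]$, consider the subgraph of the path $u_1,\dots,u_{k-1}$ formed by the nodes with $z_{u_i}\ge\theta$ and the edges $u_{i-1}u_i$ with $m_i\ge\theta$. Since $\hat z$ vanishes on terminals, each of its components defines a segment. Let $\lambda_A$ be the measure of the set of $\theta$ for which $A$ arises.

The number of components is the number of nodes minus the number of edges. So the numbers $\lambda_A$ sum to the left side of (6) minus $\beta$, which proves (i).

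The total at $u_i$ becomes $z_{u_i}$. At the inner nodes of $M_i$ it becomes $m_i$ for $2\le i\le k-1$, and it stays $\beta$ for $i\in\{1,k\}$. This preserves the invariant. No segment of a proper descendant contains an own node of $M$, so (ii) follows. □

A *deletion set* of an S-network is one of its segments. A deletion set of an R-network with skeleton $\Sigma$ is a leaf set $D_M$ of $G$ that consists of own nodes and leaves $\Sigma-D_M$ connected. The next lemma tells us when such sets can be combined.

**Lemma 5.3.** *Let some networks of type S or R be declared* active, *each with a deletion set $D_M$, and let $D$ be the union of these sets. Suppose that*

- *(C1) no active network has a pole in $D$;*
- *(C2) every network with active children of type S is inactive, has no pole in $D$, and has a skeleton that stays connected when the edges of all these children are deleted.*

*Then the sets $D_M$ are disjoint and $D$ is removable.*

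*Proof.* If a deletion set of a proper ancestor of $M$ contains an inner node of $M$, it contains all of $V(M)$. Together with (C1), this gives disjointness. It also shows that, if $M$ has a pole outside $D$, then its own nodes in $D$ are exactly those in $D_M$, and there are none if $M$ is inactive.

We prove two statements by induction from the leaves.

- (a) If exactly one pole $s$ of $M$ is in $D$, then $M-D$ is connected and contains a neighbor of $s$.
- (b) If no pole of $M$ is in $D$, then every component of $M-D$ contains a pole. Moreover, $M-D$ is connected unless $M$ is an active S-network.

Both are clear for single edges.

In case (a), $M$ is inactive and has no active child of type S. The only skeleton node in $D$ is $s$, and $\Sigma-s$ is connected. By induction, every child stays connected after deleting $D$, and every child at $s$ retains a neighbor of $s$. This proves (a).

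In case (b), suppose first that $M$ is inactive, so that no skeleton node is in $D$. Every remaining node of a child is connected to a pole of that child. The children other than active S-networks stay connected. By (C2), their edges form a connected spanning subgraph of $\Sigma$. Hence $M-D$ is connected.

Now suppose that $M$ is active, so that it has no active child of type S. A child with both poles in $D$ lies entirely in $D$. For type S this holds by the definition of a segment. For type R such a child has no inner node, since $G-D_M$ is connected and contains $a$. All other children stay connected by induction. So the components of $M-D$ correspond to those of $\Sigma-D_M$. For type R there is one, and for type S there are two, each containing a pole. This proves (b).

Since $a,b\notin D$, statement (b) for the root and the edge $ab$ show that $G-D$ is connected.

It remains to dominate a terminal $v\in D_M$. If $M$ has type S, then $D_M=\{v\}$. If $M$ has type R, then $v$ has a neighbor outside $D_M$ in some child. The other pole of that child is not in $D_M$, because a child with both poles in $D_M$ has no inner node. In both cases, $v$ is the only pole in $D$ of some child. By (a), it has a neighbor outside $D$. □

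We can now round a fractional point.

**Lemma 5.4.** *Let $y\in Q_{\rm thin}$, $c\in\mathbb R^V$ and $q\ge1$. Suppose that an oracle returns, for given $L\subseteq V$ and $w\in\mathbb R^L_{\ge0}$, an $L$-free set of weight at least $\frac1q\sum_{v\in L}w_vz_v$. Then one can sample, in polynomial time with this oracle, a removable set $D$ with*

$$\mathbb E\,c(D)\ge\frac{c^Tz}{33000\,q}.$$

*Proof.* Let $W_S=\sum_A\lambda_A\,c(A)^+$, and let $W_R$ be the sum of $c_v^+z_v$ over all own nodes of R-networks. By Lemma 5.2,

$$c^Tz\le c_a^++c_b^++W_S+W_R.\tag{7}$$

The removable sets $\emptyset$, $\{a\}$ and $\{b\}$ account for the first two terms. We treat each of the others by a separate experiment, in which all random choices are independent.

*Experiment 1: S-networks.* Let $\Sigma$ be a skeleton of type P or R. Since $\Sigma+st$ is 3-edge-connected, every partition of its nodes into $r\ge2$ parts is crossed by at least $3r/2-1$ edges of $\Sigma$. After doubling all edges, there are at least $3(r-1)$ crossing edges. By the theorem of Nash-Williams and Tutte [16, 19], the doubled graph has three edge-disjoint spanning trees. Thus $\Sigma$ has three spanning trees without a common edge. This argument is due to Jaeger [12]. Choose one of the three trees uniformly at random.

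Each S-network proposes at most one segment. It proposes each segment $A$ with $c(A)>0$ with probability $\lambda_A/24$. A proposing root is active. Any other proposing network is active if

- its edge is not in the tree chosen by its parent, and
- no pole of the network or of its parent lies in a proposed segment.

These conditions imply (C1) and (C2), and they do not depend on the network's own proposal. Each node lies in a proposed segment with probability at most $1/24$. So the conditions hold with probability at least $\frac13-\frac4{24}=\frac16$. Lemma 5.3 yields a removable set of expected weight at least $W_S/144$.

*Experiment 2: R-networks.* Let $M$ be an R-network and $U=V(\Sigma)$. Each edge of the 3-connected graph $\Sigma+st$ is represented by a path of $G$ that meets $U$ only in its ends. Hence $U$ is solid. Put $w_v=c_v^+$ on own nodes and $w_s=w_t=0$. Theorem 4.4 and the oracle give a leaf set $D'\subseteq U$ with

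$$\mathbb E\,w(D')\ge\frac1{2000q}\sum_{v\in U}w_vz_v.$$

The graph $\Sigma$ is 2-connected, so it has two internally disjoint $s$–$t$ paths. Remove from $D'$ the nodes of the path that carries less of its weight, and all nodes with $c_v\le0$. The result is a leaf set $D_M$ with $c(D_M)\ge w(D')/2$.

Since $G-D_M$ is connected, so is $(\Sigma+st)-D_M$. The retained path replaces the edge $st$, so $\Sigma-D_M$ is connected. Thus $D_M$ is a deletion set.

Each R-network now proposes its set with probability $1/4$. It is active if it proposes and neither pole lies in a proposed set. A pole is an own node of at most one network, so $M$ is active with probability at least $\frac14\cdot\frac12$. Condition (C2) is vacuous. We obtain a removable set of expected weight at least $W_R/(32000q)$.

Return the heaviest of the five sets. Its expected weight $\omega$ is nonnegative, and (7) gives $c^Tz\le(2+144+32000q)\,\omega\le33000\,q\,\omega$. □

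**Theorem 5.5.** *Let $G$ be 2-connected.*

*(i) For every $T\subseteq V$,*

$$\operatorname{gap}(Q)\le\operatorname{gap}(Q_{\rm ring})\le\operatorname{gap}(Q_{\rm thin})\le33000\,\varphi(G).$$

*(ii) For $T=V$, we have $\operatorname{gap}(Q_{\rm cov})\le33000$.*

*Proof.* Since $z\le\mathbf 1$, an oracle as in Lemma 5.4 exists with $q=\varphi(G)$. If $y\in Q_{\rm cov}$, the restriction of $z$ to any set $L$ is a convex combination of $L$-free sets. An oracle then exists with $q=1$. □

### 5.2 A matching lower bound

We show that for $T=V$ the factor $\varphi(G)$ is needed on every graph, even with all inequalities (3).

**Lemma 5.6.** *If $\varphi(G)>2$, there is a solid set $X$ with $\varphi(X)=\varphi(G)$.*

*Proof.* Choose a smallest $X$ with $\varphi(X)=\varphi(G)$. Suppose that $u,v\in X$ separate two other nodes of $X$. Let $C_1,\dots,C_r$ be the components of $G-\{u,v\}$. Each set $X^j=(X\cap C_j)\cup\{u,v\}$ is a proper subset of $X$.

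Let $\mathcal H_j$ be the hypergraph on $X^j$ with the edge $\{u,v\}$ and the edges $N(K)$ for all components $K\subseteq C_j$ of $G-X$. If such a $K$ exists, then $\mathcal H_j\subseteq\mathcal H(X^j)$, because $N(C_\ell)=\{u,v\}$ for $\ell\ne j$. Otherwise $\mathcal H_j$ has only one edge. By minimality of $X$, all $\mathcal H_j$ therefore have fractional chromatic number at most some $q<\varphi(G)$.

For each $j$, take a random subset of $X^j$ that contains no edge of $\mathcal H_j$ and contains each node with probability $1/q$. Its intersection with $\{u,v\}$ is $\{u\}$ or $\{v\}$ with probability $1/q$ each, and is empty otherwise. We may thus couple the subsets so that they agree on $\{u,v\}$. Their union is $X$-free and contains each node with probability $1/q$. This contradicts $\varphi(X)>q$. □

**Lemma 5.7.** *Let $T=V$ and let $X$ be solid. Put $z_v=1/18$ for $v\in X$ and $z_v=0$ otherwise. Then $y=\mathbf 1-z$ belongs to $Q$.*

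*Proof.* Inequalities (1) and (2) hold because their left sides contain at least two variables.

Consider (3) for a set $S$. Removing from $S$ a node $v$ with $C_v=\{v\}$ and $a_S(v)=1$ changes neither side. So we assume that there is no such node.

Form a bipartite multigraph $\Lambda$ whose nodes are the components of $G[S]$ and of $G-S$. For every $v\in S$ and every component $K$ of $G-S$ adjacent to $v$, add an edge $C_vK$ with label $v$. The graph $\Lambda$ is connected. It has no bridge, since the label of a bridge would be a cut node of $G$ or a node of the excluded kind.

The slack of (3) at $y=\mathbf 1$ equals the cycle rank $\gamma=|E(\Lambda)|-|V(\Lambda)|+1$. It therefore suffices to show that at most $18\gamma$ edges have labels in $X$.

Call two edges of $\Lambda$ equivalent if they are equal or form a 2-edge cut. In a connected bridgeless graph this is an equivalence relation. Deleting a class leaves components that are joined in a cycle by the edges of the class.

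Contracting all but one edge of each class preserves $\gamma$ and leaves a 3-edge-connected multigraph or a single node with loops. Such a graph has at most $3\gamma$ edges. Hence there are at most $3\gamma$ classes.

A label occurs at most twice in a class, since edges with the same label share an end. Suppose that seven edges of one class have labels in $X$. Then four of them, $e_1,\dots,e_4$ in cyclic order, have distinct labels $v_1,\dots,v_4$. A path from $v_2$ to $v_4$ in $G$ yields a walk in $\Lambda$ that uses $e_1$ or $e_3$. So the path contains $v_1$ or $v_3$, which is impossible for all such paths because $X$ is solid. Each class thus has at most six edges with labels in $X$. □

**Theorem 5.8.** *For every 2-connected graph $G$ and $T=V$,*

$$\frac{\varphi(G)}{18}\le\operatorname{gap}(Q)\le33000\,\varphi(G).$$

*Proof.* The upper bound is Theorem 5.5. The lower bound is trivial if $\varphi(G)\le2$. Otherwise take $X$ from Lemma 5.6. There are nonzero weights $c\ge0$, supported on $X$, for which every $X$-free set has weight at most $c(X)/\varphi(G)$. By Lemma 3.1, $\operatorname{sav}(c)\le c(X)/\varphi(G)$. The point of Lemma 5.7 saves $c(X)/18$. □

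**Corollary 5.9.** *The largest savings gap of $Q$ over 2-connected graphs with $n$ nodes is $\Theta(\sqrt n)$. For a class of graphs closed under taking subgraphs, the gap is bounded over all 2-connected members and all terminal sets if and only if, for some $h$, the class contains no subdivision of $K_h$.*

*Proof.* Combine Theorems 5.5 and 5.8 with Lemma 3.4 and Example 2.5. Note that a subdivision of a sufficiently large complete graph contains a subdivision of $K_h$ in which every edge is subdivided. □

### 5.3 Approximation algorithms

In this subsection weights are rational, and approximation ratios refer to expected values.

**Theorem 5.10.** *For 2-connected graphs, arbitrary terminals and weights of arbitrary sign, the maximum saving in NWDSTP has a randomized polynomial-time $O(\sqrt n)$-approximation. The ratio is $O(1)$ on planar graphs and disk graphs, $O(t)$ on graphs without an induced $K_{1,t}$, and $O(h^2)$ on graphs without a subdivision of $K_h$.*

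*Proof.* Maximize $c^Tz$ over the extended formulation of $Q_{\rm thin}$ and apply Lemma 5.4. The oracle returns the heaviest color class from Lemma 3.4. The queried sets $L$ do not depend on the random choices, and we may take $q=1+\max_L d(L)$. □

**Theorem 5.11.** *On connected graphs with nonnegative node weights, the Weighted Maximum Leaf Spanning Tree Problem has a randomized polynomial-time $O(\sqrt n)$-approximation, with the better ratios of Theorem 5.10 on the classes listed there. If all weights are at least one, the ratio $O(\mathrm{opt}^{1/3})$ is attained as well.*

*Proof.* A spanning tree is a union of spanning trees of the blocks. Its leaves are the leaves of these trees that are not cut nodes. So we set the weights of cut nodes to zero and apply Theorem 5.10 to each block with at least three nodes, taking all its nodes as terminals. This gives expected weight $\Omega(\mathrm{opt}/(d+1))$, where $d$ is the largest value $d(L)$ encountered.

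For the second statement, we may assume $d\ge3$. The algorithm has found a pair graph of minimum degree $d$. Take a spanning tree of one of its components. At least $(d+1)(d-2)/2$ edges of that component lie outside the tree.

In the corresponding subdivision in $G$, keep the subdivided tree and attach one subdividing node of each remaining edge as a leaf. Extend the result to a spanning tree by adding pendant edges, which does not reduce the number of leaves. This tree has leaf weight $\Omega(d^2)$. The better of the two trees has expected weight

$$\Omega\big(\max\{\mathrm{opt}/d,\ d^2\}\big)=\Omega(\mathrm{opt}^{2/3}).\qquad\square$$

## 6 Conclusion

The inequalities that Bley, Ljubić and Maurer found for cycles control the savings gap on all 2-connected graphs. For every terminal set the gap is $O(\varphi(G))$, and for connected dominating sets it is $\Theta(\varphi(G))$ on each graph. In the latter case, what the inequalities miss is, up to an absolute constant, a set covering problem at a single separator. A linear program of size $O(n)$ attains the same upper bound, and its randomized rounding reaches the exponents of Jansen's hardness results.

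Three questions remain. Our lower bound uses $T=V$, and we do not know which parameter governs the gap for a prescribed smaller terminal set. Corollary 4.5 is fractional, and we do not know whether the nodes of a 3-connected planar or, more generally, topological-minor-free graph can be covered by $O(\varphi(G))$ leaf sets with an absolute constant. Finally, much smaller constants would be needed to turn our bounds into quantitative predictions for branch-and-cut computations.
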